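# The Worst Case of Spectral Rounding: Lower Bounds for Partitioning by Iterative Reweighting

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Spectral rounding, due to Miller and Tolliver, partitions a graph by repeatedly weakening the edges that an eigenvector stretches. We study the cut to which the two-way algorithm converges. The rules we consider multiply each edge by a strictly decreasing Lipschitz function of its Rayleigh fraction, with or without an offset, or use the fractional average update. For each such rule there are weighted graphs on at most nine vertices whose optimal normalized cut is arbitrarily small, while the cut returned has conductance arbitrarily close to 1. So none of these rules has a Cheeger inequality or a finite approximation ratio.

For the offset rule of Miller and Tolliver, the worst-case ratio over weighted $n$-vertex graphs on which the output is balanced is $\Theta(n^2)$. A single threshold sweep achieves $O(n)$. For the offset rule, and for the fractional average rule with its offset, we also give planar graphs on which Cheeger's bound fails under every constant-factor perturbation of the weights.

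## 2 Introduction

Most spectral partitioning algorithms compute eigenvectors once and round them geometrically. Spectral rounding (SR) [11] reweights the edges, recomputes the eigenvectors, and continues until the graph falls apart. Miller and Tolliver analyze the convergence of a simplified version. On images and geometric graphs they report normalized cuts between 0.53 and 0.69 times those of a standard spectral method.

Two questions remain. Can this improvement be turned into a worst-case guarantee? If not, does SR at least keep the guarantee that the first eigenvector already provides?

The answer to both is no. SR weakens an edge according to how far it is stretched and keeps no record of its original weight. If the stretch across the sparse part of the graph is shared by several edges in series, that part weakens slowly. An expensive cut elsewhere can weaken faster, become the sparsest cut of the reweighted graph, and be returned.

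### 2.1 Problems and Results

Let $G=(V,E,w)$ be connected, with $n$ vertices. Write $\partial S$ for the edges between $S$ and $\bar S=V\setminus S$, and $vol(S)$ for the sum of the weighted degrees in $S$. The **normalized cut** and **conductance** of $S$ are

$$nc(S)=\frac{w(\partial S)}2\Big(\frac1{vol(S)}+\frac1{vol(\bar S)}\Big),\qquad \Phi(S)=\frac{w(\partial S)}{\min(vol(S),vol(\bar S))}.$$

Thus $\Phi(S)/2\le nc(S)\le\Phi(S)\le1$. Let $nc(G)=\min_S nc(S)$, and let $\lambda_2$ be the second eigenvalue of the normalized Laplacian. In the theorems these quantities refer to the input weights. The **admissible rules** are defined in §3. They include the two-way cases of the three rules (4.9), (4.23) and (4.28) of [11].

**Theorem 1.** *For every admissible rule and every $\varepsilon>0$ there is a graph with at most nine vertices, and a nonempty open set of weightings of it, for which $nc(G)<\varepsilon$ and SR returns a set $S$ with $\Phi(S)>1-\varepsilon$.*

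**Corollary 1.** *For every admissible rule and every $\varepsilon>0$, the same two inequalities hold for some simple unweighted graph, whose size depends on the rule and on $\varepsilon$.*

When the rule has an offset, the set in Theorem 1 has small volume. For the offset rule of [11] we determine what happens when the output is balanced.

**Theorem 2.** *Consider the offset rule.*

*(a) Any run removes total edge weight at most $180\,n^2\lambda_2\,vol(V)$. Hence if it returns a cut with both sides of volume at least $\alpha\,vol(V)$, then $nc(S)\le(360/\alpha)\,n^2\,nc(G)$.*

*(b) There is a constant $c>0$ with the following property. For all large $n\equiv2\pmod 8$ and all $0<\varepsilon\le n^{-2}$, some weighted $n$-vertex graph of maximum degree 6 has $nc(G)\le\varepsilon$, while SR returns $S$ with $vol(S)=vol(\bar S)$ and $nc(S)\ge cn^2\varepsilon$.*

These lower bounds use carefully chosen weights. The next ones do not.

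**Theorem 3.** *Fix $P\ge1$, and let implied constants depend on $P$. For each rule below and all large even $n$, there is a weighted planar graph on $n$ vertices with the following property. After the weights are multiplied by arbitrary factors in $[1/P,P]$, we have $\lambda_2=O(n^{-2})$ and $nc(G)=O(1/n)$, and*

*(a) the offset rule returns $S$ with $nc(S)=\Omega(n^{-2/5})$, which is $\Omega(\lambda_2^{1/5})$;*

*(b) the fractional average rule with offset $\beta=1$ returns $S$ with $nc(S)=\Omega(1)$.*

All results concern two-way cuts, exact eigenvectors, and the cut reached in the limit. They do not contradict the experiments in [11]. A variant that also keeps the best threshold cut of the first eigenvector retains Cheeger's bound, and our results show that SR alone does not.

### 2.2 Quality of Earlier Spectral Bounds

We have $nc(G)\ge\lambda_2/2$, and the best threshold cut of the second eigenvector has conductance at most $\sqrt{2\lambda_2}$ [3]. By Kwok *et al.* [10] it also has conductance $O(n\lambda_2)$, so it is an $O(n)$ approximation.

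Guattery and Miller [8] constructed graphs on which threshold cuts are polynomially far from optimal. Urschel and Zikatanov [12] gave bad examples for spectral bisection. Recently Gunluk and Oliveira [9] proved a tight $\Omega(n)$ lower bound on weighted graphs, even when every eigenvector is swept. These results concern eigenvectors of the input graph, so they do not apply to SR.

Closest to our setting, Andreotti *et al.* [1] drive the second eigenvalue to zero by a gradient flow on the weights. They give an example where that flow stops at a local minimum of a minimum cut objective. We know of no earlier worst-case bound, upper or lower, on the cut that SR returns.

Several of our tools are borrowed. Splitting eigenvectors by symmetry follows [8]. Lemma 5 is a shooting argument in the spirit of Ważewski [13]. The graph in §4.5 is a weighted variant of a 2-lift [2]. The example in §5.1 was suggested by crack growth in fuse networks [4].

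## 3 Preliminaries

Let $L$ be the Laplacian and $D$ the diagonal matrix of weighted degrees $d_v$. Eigenpairs are solutions of $Lf=\lambda Df$. Means are weighted by degree, and eigenvectors have mean square one: $\sum_v d_vf_v^2=vol(V)$. A **Fiedler vector** is an eigenvector for $\lambda_2$. We write $\Lambda=2\,nc(S)$ for the Rayleigh quotient, in the current weights, of the mean-zero step function of $S$. Thus $\lambda_2\le\Lambda$.

For $e=uv$, the **drop** is $\Delta_e=|f_u-f_v|$ and the **current** is $w_e\Delta_e$. Given an **offset** $\beta\ge0$, the **fraction** of $e$ is

$$\delta_e=\frac{(f_u-f_v)^2}{f_u^2+f_v^2+2\beta}\in[0,2].$$

A **full step** of SR computes a Fiedler pair $(f,\lambda)$ and multiplies each $w_e$ by $\rho(\delta_e,\lambda)$. The step is **accepted** if $\lambda_2$ strictly decreases. Otherwise SR shortens it by repeated halving. Scaling all weights by a common factor has no effect on the multipliers.

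**Definition 1.** *A rule $(\beta,\rho)$ is **admissible** if either $\rho=\psi(\delta)$ for a strictly decreasing Lipschitz function $\psi:[0,2]\to(0,1]$ with $\psi(0)=1$, or $\rho=1/(1+\delta^2/\lambda^2)$.*

In our normalization the rules of [11] are as follows.

| Rule | Equation in [11] | $\beta$ | $\rho$ |
|---|---|---|---|
| inverse fractional | (4.23) | 0 | $1/(1+\delta^2)$ |
| offset | (4.28) | 1 | $1/(1+\delta^2)$ |
| fractional average | (4.9) | 1 or 0 | $1/(1+\delta^2/\lambda^2)$ |

In the last row, $\beta=1$ if the constant eigenvector is included in the sums of (4.9), with zero numerator, and $\beta=0$ if it is omitted.

Every admissible $\rho$ is continuous, positive, and has two further properties.

* **(R1)** For each $s>0$ there is $q<1$ such that $\rho(\delta',\lambda)\le q\rho(\delta,\lambda)$ whenever $\delta'\ge\delta+s$.
* **(R2)** $1-\rho(\delta,\lambda)=O(\delta/\lambda)$.

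**Definition 2.** *Let $S$ and $\bar S$ induce connected subgraphs with at least two vertices each. SR **returns** $S$ if $\lambda_2$ is simple at every iterate, every full step is accepted, and the weights converge to a limit that vanishes exactly on $\partial S$.*

Our lower bounds therefore depend neither on tie-breaking nor on the details of the line search.

We use two standard facts. If $u$ is a leaf attached to $v$, then $f_v=(1-\lambda)f_u$, so $\delta_{uv}\le\lambda^2$. On a weighted path, $\lambda_2$ is simple and its eigenvector is strictly monotone [5, 7].

**Lemma 1.** *Let $(f,\lambda)$ be an eigenpair with $\lambda>0$, and let $U=\{f>s\}$ or $U=\{f\ge s\}$. Then*

$$\sum_{e\in\partial U}w_e\Delta_e=\lambda\sum_{v\in U}d_vf_v\le\frac\lambda2\sum_v d_v|f_v|\le\frac\lambda2\,vol(V).$$

*In particular, the last two quantities bound the current of every edge.*

*Proof.* Sum the eigenvector equation over $U$. Then use that $f$ has mean zero and mean square one. □

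## 4 The Worst Case of Spectral Rounding

In §4.1 we show that a nearly finished cut gets finished. In §4.2 we construct a graph on which SR postpones its choice of cut for as long as we like. Theorem 1 is proved in §4.3, and the two parts of Theorem 2 in §4.4 and §4.5.

### 4.1 Finishing a Cut

**Lemma 2.** *Let $S$ and $\bar S$ induce connected subgraphs. Let $(f,\lambda)$ be an eigenpair with $\Delta_{uv}\le A\lambda\max(|f_u|,|f_v|)$ on every edge $uv\notin\partial S$. If $\lambda>0$ is small enough, then $f$ has no zero entry. Moreover, the full step taken with $f$ multiplies the edges outside $\partial S$ by $1-O(\lambda)$, and afterwards $\Lambda\le q\lambda$ for a constant $q<1$. All constants depend only on $n$, $A$ and the rule.*

*Proof.* On each side, $f$ is constant up to a factor $1+O(\lambda)$. It has mean zero and mean square one. So, up to sign and such factors, it equals $\sqrt{vol(\bar S)/vol(S)}$ on $S$ and $-\sqrt{vol(S)/vol(\bar S)}$ on $\bar S$.

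It follows that $\delta_e\ge1/(1+2\beta)$ on $\partial S$ and $\delta_e=O(\lambda^2)$ elsewhere. By (R1) the cut edges are multiplied by at most a constant $q_1<1$. By (R2) the others are multiplied by $1-O(\lambda)$.

The contribution of $\partial S$ to the Rayleigh quotient gives $\lambda\ge(1-O(\lambda))\Lambda$. Hence both volumes change by a factor $1-O(\lambda)$, and the new value of $\Lambda$ is at most $(q_1+O(\lambda))\lambda$. □

**Lemma 3.** *Suppose SR returns $S$ from $w$. If $\beta=0$, suppose also that no Fiedler vector of the run has a zero entry. Then SR returns $S$ from every weighting near $w$.*

*Proof.* Let $w^*$ be the limit. Near $w^*$, $\lambda_2$ is small, while $\lambda_3$ and the weights outside $\partial S$ are bounded below. By Lemma 1 the drops outside $\partial S$ are $O(\lambda_2)$. So $f$ is close to the normalized step function, and Lemma 2 applies with a uniform $A$.

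While a run stays near $w^*$, therefore, $\lambda_2$ and $\Lambda$ fall geometrically and the weights outside $\partial S$ move by $O(\lambda_2)$ in total. Thus SR returns $S$ from every positive weighting in a smaller neighborhood of $w^*$.

The given run enters that neighborhood after finitely many steps. Each of these steps is continuous in the weights and is accepted by a strict inequality. □

### 4.2 Arms: Postponing the Cut

An **arm** with $M$ cells is the path $u,v_0,x_1,v_1,\dots,x_M,v_M=o$ together with some chords.

* The **anchor** $uv_0$ has weight $m$.
* Cell $i$ has two **chain edges**, $v_{i-1}x_i$ and $x_iv_i$, of weights $a_i$ and $b_i$.
* Cell $i$ also has a **chord** $v_{i-1}v_i$ of weight $h_i\ge0$. A chord of weight zero is absent, but its fraction and multiplier are still defined.

Put

$$c_i=\frac{a_ib_i}{a_i+b_i},\qquad C_i=c_i+h_i,\qquad R=\sum_i\frac1{C_i}.$$

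The arm is **$K$-uniform** if all chain weights are within a factor $K$ of each other and $h_i\le c_i$ for all $i$. Its **load** $\ell$ is the total weight of its cells divided by $m$.

Let $\mu$ be the least Rayleigh quotient of a function vanishing at $o$. By Perron–Frobenius the minimizer $\varphi$ is unique up to scale and positive off $o$. We scale it so that $\varphi(v_0)=1$.

**Lemma 4.** *Consider a $K$-uniform arm of sufficiently small load $\ell$, and let constants depend only on $K$. Then $\varphi\le1+O(\ell)$, and*

$$2m\mu=\frac{1+O(\ell)}R,\qquad \Delta_i:=\varphi(v_{i-1})-\varphi(v_i)=\frac{1+O(\ell)}{C_iR}.$$

*Along the two chain edges of cell $i$, $\varphi$ falls by $(1+O(\ell))\Delta_i\frac{b_i}{a_i+b_i}$ and $(1+O(\ell))\Delta_i\frac{a_i}{a_i+b_i}$. In particular, $\mu=\Theta(\ell/M^2)$ and every drop within a cell is $\Theta(1/M)$.*

*Proof.* Testing with the function equal to 1 off $o$ gives $\mu\le\ell$. The equation at $x_i$ is

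$$\varphi(x_i)=\frac{a_i\varphi(v_{i-1})+b_i\varphi(v_i)}{a_i+b_i}+\mu\varphi(x_i).\tag{4.1}$$

Sum the equations over $U_i=\{u,v_0,x_1,\dots,v_{i-1}\}$ and substitute (4.1). This gives

$$C_i\Delta_i=\mu\Big(\sum_{v\in U_i}d_v\varphi(v)+a_i\varphi(x_i)\Big).\tag{4.2}$$

So $\Delta_i>0$, and hence $\varphi\le1/(1-\mu)$ everywhere. The right side of (4.2) is therefore $2m\mu(1+O(\ell))$. Since $\sum_i\Delta_i=1$, both displayed formulas follow. The last term of (4.1) is now $O(\ell/M^2)$, which gives the chain drops. □

A **double arm** consists of two mirror copies of an arm glued at $o$. The odd function $\pm\varphi$ is an eigenvector with eigenvalue $\mu$. It is the unique Fiedler vector up to scale (compare [5]). Indeed, for any $f$ of mean zero,

$$f^TLf\ \ge\ \mu\sum_v d_v(f_v-f_o)^2=\mu\big(f^TDf+f_o^2\,vol(V)\big).\tag{4.3}$$

Rayleigh quotient $\mu$ thus forces $f_o=0$ and makes $f$ a multiple of $\varphi$ on each arm. The same argument applies if another branch hangs from $o$, provided its least Rayleigh quotient with $o$ held at zero exceeds $\mu$. The Fiedler vector then vanishes on that branch.

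A weaker cell is stretched further and so weakens faster. This makes uniformity unstable, and the next lemma uses the instability to find a run that stays uniform.

**Lemma 5.** *Fix an admissible rule with $\beta>0$. There are $K$ and $\eta_0>0$ with the following property. For all $M\ge1$, $0\le N\le M$, $T\ge0$ and $0<\eta\le\eta_0$, there is an arm with*

$$m=1,\qquad C_1=\eta/M,\qquad h_i=c_i\ \ (i\le N),\qquad h_i=0\ \ (i>N),$$

*such that at times $0,\dots,T$ of SR on the double arm:*

1. *the arm is $K$-uniform with load $O(\eta)$;*
2. *the full step is accepted;*
3. *in each cell, the chord's multiplier is at most $q$ times that of either chain edge.*

*Here $q<1$ depends only on $M$ and the rule. The other constants depend only on $\beta$.*

*Proof.* Put $B=\sqrt{1+3/(2\beta)}$, $\kappa_1=2B$ and $\kappa_2=2B(1+\kappa_1)$. An arm is determined by the coordinates

$$y=\big((\log(a_i/b_i))_{i\ge1},\ (\log(C_i/C_1))_{i\ge2}\big),\qquad z=\big(m,\ C_1,\ (h_i/c_i)_{i\ge1}\big).$$

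By (4.3), the full step is a continuous map $(y,z)\mapsto(y+F(y,z),\,Z(y,z))$.

Let $Y$ be the box in which the two kinds of $y$-coordinate have absolute value at most $\log\kappa_1$ and $\log\kappa_2$ respectively. Call $z$ *good* if $C_1/m\le\eta/M$ and all $h_i\le c_i$. Suppose $y\in Y$ and $z$ is good. Then (1) holds with $K=K(\beta)$, so Lemma 4 applies. The normalized Fiedler vector is $\pm(1+O(\eta))\varphi$, and the denominator of every fraction lies in $[2\beta,2\beta+3]$. We make three observations about such an arm.

*Goodness persists.* For $s>t\ge0$ in a bounded range, the function $(s-t)^2/(s^2+t^2+2\beta)$ increases in $s$ and decreases in $t$, each at rate $\Omega(s-t)$. So a chord's fraction exceeds those of its chain edges by $\Omega(M^{-2})$, and (R1) gives (3). The chain fractions are $\Omega(M^{-2})$, which exceeds the anchor's fraction of at most $\mu^2$. Thus neither $h_i/c_i$ nor $C_1/m$ increases, and $Z(y,z)$ is good.

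*The step is accepted.* Divide all multipliers by the anchor's. The anchor is then unchanged and every cell edge is reduced. Consider the identity

$$\sum_{e=vv'}w_e\big[(\varphi(v)-\varphi(v'))^2-\mu(\varphi(v)^2+\varphi(v')^2)\big]=0.$$

Each cell edge has a positive bracket, since $\mu=O(\eta/M^2)$. The sum therefore becomes negative, and $\mu$ strictly decreases.

*The faces of $Y$ repel.* If one edge has at least $B$ times the drop of another, its fraction is at least as large. If $a_i/b_i=\kappa_1$, Lemma 4 shows that the second chain edge has at least $B$ times the drop of the first. So $a_i/b_i$ does not decrease.

If $C_i/C_1=\kappa_2$, every drop in cell 1 is at least $(1-O(\eta))\Delta_1/(1+\kappa_1)\ge B\Delta_i$. Every multiplier in cell $i$ is then at least every multiplier in cell 1. Since $C_i$ is monotone and homogeneous in the weights of its cell, $C_i/C_1$ does not decrease.

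The opposite faces are symmetric. So each coordinate of $F$ is nonnegative on the corresponding upper face of $Y$ and nonpositive on the lower face.

We now choose the whole trajectory at once. Let $z^0$ be the prescribed initial value. Given $(y^0,\dots,y^T)\in Y^{T+1}$, set $y^{T+1}=0$ and $z^{t+1}=Z(y^t,z^t)$. Every $z^t$ is good. Let $\Pi$ be coordinatewise projection onto $Y$. The map

$$(y^t)_{t\le T}\longmapsto\big(\Pi(y^{t+1}-F(y^t,z^t))\big)_{t\le T}$$

is a continuous self-map of $Y^{T+1}$. By Brouwer's theorem it has a fixed point.

At this fixed point the projection does nothing. Suppose a coordinate of $y^{t+1}-F(y^t,z^t)$ exceeded its upper limit. Then $y^t$ would lie on that upper face, so that coordinate of $F$ would be nonnegative, contradicting $y^{t+1}\in Y$. Lower limits are handled in the same way. Hence $y^{t+1}=y^t+F(y^t,z^t)$, and $(y^t,z^t)$ is a run of SR. □

### 4.3 A Counterexample on Nine Vertices

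*Proof of Theorem 1.* By Lemma 3 it suffices to find one weighting. Let $\eta$ be small in terms of $\varepsilon$ and the rule.

**Case $\beta>0$.** Apply Lemma 5 with $M=1$, $N=0$, and $T$ such that $q^T\le\eta^3$. The double arm is a path $u,v,x,o,\bar x,\bar v,\bar u$. Let $\mu_t$ be its second eigenvalue at time $t$, and let $\pi_t$ be the product of the first $t$ chord multipliers. By (3) and Lemma 4, $\pi_t=O(q^t\mu_t/\eta)$.

Form $G$ by adding two vertices $S=\{s,s'\}$. Give the edges $sv$ and $s\bar v$ weight $\sigma$, and the edge $ss'$ weight $\sigma\zeta$. Here $\zeta\in[\eta,2\eta]$, and $\sigma\le\eta$ is chosen last. The graph is a hexagon with three leaves. The cut $\{u,v\}$ gives $nc(G)=O(\eta)$, whereas $\Phi(S)=1/(1+\zeta)$.

*Before the switch.* Suppose the two edges of $\partial S$ have weight $\sigma\pi_t$. The least Rayleigh quotient of a function supported on $S$ is then

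$$\omega_t=1-(1+2\pi_t/\zeta)^{-1/2}\le\pi_t/\zeta=O(q^t\mu_t/\eta^2).$$

So $\omega_T<\mu_T$. As $\omega_t$ is strictly monotone in $\zeta$, we may choose $\zeta$ with $\omega_t\ne\mu_t$ for all $t\le T$. Let $\tau$ be the first time with $\omega_\tau<\mu_\tau$.

We claim that for $t\le\tau$, as $\sigma\to0$, the $t$-th iterate of SR on $G$ has path weights tending to those of the double arm at time $t$. We also claim that its cut weights are $\sigma(\pi_t+o(1))$ and that $ss'$ still has weight $\sigma\zeta$.

Assume this at time $t$. Then $D^{-1}L$ tends to a block triangular matrix, whose eigenvalues are those of the path together with $\omega_t$ and $2-\omega_t$. So for small $\sigma$, $\lambda_2$ is simple and close to $\min(\mu_t,\omega_t)$. Odd functions vanish at $o,s,s'$, so the least odd eigenvalue is the value $\mu$ of the arm that has $sv$ as its chord. This tends to $\mu_t$.

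If $t<\tau$, the Fiedler vector is therefore odd. The cut edges receive the chord's multiplier and $ss'$ receives multiplier 1. The step is accepted because $\mu_{t+1}<\mu_t$. This proves the claim. At time $\tau$ the Fiedler vector is even, and $\lambda_2<\mu_\tau=O(\eta)$.

*After the switch.* Suppose each edge outside $\partial S$ retains a $1-\sqrt\eta$ share of its weight at time $\tau$. For small $\sigma$, Lemma 4 shows that the least odd eigenvalue is $(1+O(\sqrt\eta))\mu_\tau$. An even eigenvector satisfies

$$f_x=(1-\lambda)f_o,\qquad a_1(f_x-f_v)=\lambda\big((a_1+b_1)f_x+b_1f_o\big).$$

Since $b_1/a_1=O(1)$, these equations and the leaf equations give the hypothesis of Lemma 2 whenever $0<\lambda=O(\eta)$. No such eigenvector has a zero entry, so its eigenvalue is simple among even functions.

By Lemma 2, each step reduces $\lambda_2$ by a constant factor. So $\lambda_2$ stays below the odd eigenvalues, and $\Lambda\to0$. Each edge outside $\partial S$ loses a total share $O(\eta)<\sqrt\eta$, which maintains our supposition. Hence SR returns $S$.

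**Case $\beta=0$.** Take the path $u,v,x,\bar x,\bar v,\bar u$ with weights $m,a,b,a,m$. Initially $m=\eta$, $a=\eta^2$ and $b=1$. Then $nc(G)\le\eta$, while $S=\{u,v,x\}$ has $\Phi(S)=1/(1+2\eta+2\eta^2)$.

At every iterate the Fiedler vector is monotone, hence odd, with $f_u>f_v>f_x>0$. Put $B_e=f_i^2+f_j^2$ for $e=ij$. Then $\sum_e w_eB_e(\delta_e-\lambda)=0$, and so

$$\sum_e w_e\,\rho(\delta_e,\lambda)B_e(\delta_e-\lambda)=\sum_e w_eB_e\big(\rho(\delta_e,\lambda)-\rho(\lambda,\lambda)\big)(\delta_e-\lambda)<0.$$

This is the fractional average lemma of [11]. Since $f$ still has mean zero in the new weights, the step is accepted.

The middle edge has fraction 2 and the edge $vx$ has fraction below 1. By (R1), $r=b/a$ tends to zero geometrically, and $\lambda\le\Lambda\le r$. Lemma 1 gives $a(f_v-f_x)\le2bf_x$, so $\delta_{vx}\le2r^2$. Also $\delta_{uv}\le\lambda^2$, so $m$ has a positive limit by (R2). If $\rho=\psi(\delta)$, then $a$ has a positive limit as well, and SR returns $S$.

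It remains to show that $a$ has a positive limit when $\rho=1/(1+\delta^2/\lambda^2)$. Constants may now depend on the run. Since $f_x\to1$, we have $\lambda=\Theta(b)$. Put $z=b/a^2$, so that $bz=r^2$. Writing primes for the next iterate,

$$a'\ge\frac a{1+O(z^2)},\qquad b'=O(b^3).$$

If $z\ge1$, this gives $r'=O(r^5)$ and $z'=O(z^3r^4)$. Once $r$ is small, we have $r'\le r^4$ and $z'\le z^3r$. Were $z\ge1$ to persist, $3^{-t}\log z_t$ would tend to $-\infty$, which is impossible. So $z<1$ at some late time, and from then on $z'=O(zb^2)\le z/2$. Thus $\sum_t z_t^2<\infty$, and $a$ has a positive limit. □

*Proof of Corollary 1.* Assume $\varepsilon\le1/4$, so that $\lambda_2<1/2$. Pick rational weights from the open set and scale them to integers $k_e\ge20$. Friedman's theorem [6] gives, for fixed $k\ge3$ and all large even $\nu$, a simple $k$-regular graph on $\nu$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+1$. For $k\ge20$ this is at most $k/2$.

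Replace each vertex by a block of $\nu$ vertices. Replace each edge $e$ by the bipartite graph whose biadjacency matrix is such an adjacency matrix of degree $k_e$.

Consider any weighting that is constant on each of these bipartite graphs. Functions constant on blocks reproduce the eigenproblem of the small graph. Functions summing to zero on every block have Rayleigh quotient at least $1/2$. So SR follows the same run as on the small graph, and corresponding cuts have the same values. □

### 4.4 An Upper Bound for Offset Reweighting

We charge the weight that a step removes to the decrease in the eigenvalue. Let $\xi_e=\delta_e^2/(1+\delta_e^2)$ be the share of $w_e$ removed by the offset rule, and put

$$X=\frac1{vol(V)}\sum_e w_e\Delta_e^2\,\xi_e.$$

**Lemma 6.** *Suppose $\lambda=\lambda_2\le1/(360n^2)$. Then $X=\Omega(\lambda/n^4)$. The full step of the offset rule gives a new eigenvalue $\lambda'\le\lambda-X/2$ and removes weight at most $90n^2X\,vol(V)$.*

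*Proof.* Scale so that $vol(V)=1$. Put $B_e=f_u^2+f_v^2+2$ for $e=uv$, and let $J_v$ be the sum of the currents at $v$. If $f_v\ge0$, Lemma 1 applied to $\{f\ge f_v\}$ and $\{f>f_v\}$ gives

$$J_v\le2\lambda\sum_{u:\,f_u\ge f_v}d_uf_u.$$

Hence $J_v\le\lambda$ and $|f_v|J_v\le2\lambda$. Both bounds also hold for $f_v<0$, by symmetry. Therefore

$$\sum_e w_e\Delta_e\sqrt{B_e}\le\sum_v J_v(1+|f_v|)\le3n\lambda.$$

Let $\delta_0=1/(36n^2)$. Since $\Delta_e=\sqrt{\delta_eB_e}$, the edges with $\delta_e\le\delta_0$ contribute at most $\lambda/2$ to $\sum_e w_e\Delta_e^2=\lambda$. The other edges have $\xi_e\ge\delta_0^2/2$, so $X\ge\lambda\delta_0^2/4$. Splitting at $\delta_0$ again,

$$Q:=\sum_e w_eB_e\xi_e=\sum_{\delta_e>0}w_e\Delta_e^2\frac{\xi_e}{\delta_e}\le\frac X{\delta_0}+\lambda\delta_0\le180n^2X.$$

The removed weight is at most $Q/2$, as $B_e\ge2$. Also $Q\le X/(2\lambda)\le1/2$.

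Let $d'$ denote the new degrees. Then $\sum_v(d_v-d'_v)(1+f_v^2)=Q$. For any real $k$, the inequality $(f_v-k)^2\le(1+k^2)(1+f_v^2)$ gives $\sum_v d'_v(f_v-k)^2\ge(1+k^2)(1-Q)$. Testing with $f$ minus its new mean,

$$\lambda'\le\frac{\lambda-X}{1-X/(2\lambda)}\le\lambda-\frac X2.\qquad\square$$

*Proof of Theorem 2(a).* If $\lambda_2>1/(360n^2)$, the bound exceeds the total edge weight. Otherwise Lemma 6 applies at every step. Each step removes at most $180n^2(\lambda-\lambda')$ times the initial volume, and these amounts telescope. The second assertion follows from $\lambda_2\le2\,nc(G)$. □

### 4.5 A Matching Lower Bound for Balanced Cuts

We take two copies of a double arm and let the chords cross between them. SR destroys the chords first, and so separates the copies.

*Proof of Theorem 2(b).* Let $\theta$ be a small absolute constant. Implied constants below do not depend on $\theta$. Write $n=8M+10$ with $M\ge1/\theta$. Apply Lemma 5 with

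$$N=\lfloor\theta M\rfloor,\qquad\eta=\theta M^2\varepsilon\le\theta,\qquad q^TM^2\le\theta.$$

Then $\mu=O(\theta\varepsilon)$ throughout.

*The graph.* Form $H$ by attaching a tail $o,s,s'$ with weights $\sigma\varepsilon$ and $\sigma$ to the double arm. With $o$ held at zero, the tail's least Rayleigh quotient is $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4>\mu$. By (4.3), the Fiedler vector of $H$ vanishes on the tail.

By continuity we can fix $\sigma$ so small that the following hold up to time $T$ of SR on $H$. Full steps are accepted, the arms are $2K$-uniform with load $O(\eta)$, each $h_i\le2q^tc_i$, and the tail has weight $O(\theta m)$.

Form $G$ from two copies $H^+$ and $H^-$. For each chord $vv'$ of weight $h>0$, give its two copies weight $(1-p)h$. Add *crossing edges* $v^+v'^-$ and $v^-v'^+$ of weight $ph$. The number $p\in[1/2,1)$ is chosen below. Call this weighting the *lift* of the weighting of $H$.

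The graph has $n$ vertices and maximum degree at most 6. The two outer vertices of a tail give $nc(G)\le\varepsilon$. The set $S=V(H^+)$ has half the volume, and

$$nc(S)=\Theta(NC_1)=\Theta(\theta^2M^2\varepsilon).$$

It remains to show that SR returns $S$.

Functions that agree on the two copies reproduce the eigenproblem of $H$, with second eigenvalue $\mu=\Theta(C_1/(mM))$. Here the weight of a chord of $H$ is the sum of its straight and crossing weights. Let $\lambda^-$ be the least eigenvalue among *antisymmetric* functions, those taking opposite values on the two copies. Then $\lambda^-\le\Lambda$.

**Claim.** *Suppose the weights are invariant under exchanging the copies and under the mirror symmetry. Suppose the arms are $4K$-uniform with load $O(\eta)$, and the tail weights are $O(\theta m)$ and within a factor 2 of their initial values. If $\lambda^-\le\mu$, then:*

* *$\lambda^-$ is simple among antisymmetric functions, and $\lambda^-\ge(1-O(\theta))\Lambda$;*
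* *up to sign, its eigenvector equals $1+O(\theta)$ at all chord endpoints in $H^+$;*
* *every edge outside $\partial S$ has drop $O(\theta\lambda^-/\mu)$.*

To prove this, take an eigenvector that is even or odd under the mirror, and let $g$ be its restriction to $H^+$. By Lemma 1 each chain drop is $O(\lambda^-/(\mu M))$. The leaf equation controls the anchors. The two tail equations give $g=(1+O(\lambda^-/\varepsilon))\,g(o)$ on the tail.

So $g=O(1+|g(v_0)|)$ everywhere. The anchors hold all but an $O(\theta)$ share of the volume, and hence $|g(v_0)|=1+O(\theta)$. The bound on drops follows, using $1/M\le\theta$ and $\mu=O(\theta\varepsilon)$.

Over the first $N$ cells of an arm, $g$ varies by $O(\theta)$. The crossing edges therefore have drop $2+O(\theta)$, and they contribute $(1+O(\theta))\Lambda$ to the Rayleigh quotient. If $g$ were odd, then $g(o)=0$, and by Cauchy–Schwarz the chain edges would contribute a further $\Omega(\mu)$. This is impossible for small $\theta$, since $\lambda^-\le\min(\Lambda,\mu)$. So every eigenvector is even and nonzero at $v_0$, which gives simplicity. The claim is proved.

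*Before the switch.* Consider the lift of the $t$-th iterate of $H$. It has $\Lambda/\mu=O(M^2q^t)$, so $\lambda^-<\mu$ at $t=T$.

Neither $\mu$ nor the degrees depend on $p$. The Rayleigh quotient of a fixed antisymmetric function is affine in $p$. Its slope is a positive multiple of $\sum h\,g(v)g(v')$, summed over the chords. By the claim, if $\lambda^-=\mu$ at some $p$, then $\lambda^-<\mu$ at every smaller $p$. Each $t$ thus produces a tie for at most one $p$. Choose $p$ with no ties for $t\le T$, and let $\tau$ be the first time with $\lambda^-<\mu$.

Before time $\tau$, the Fiedler vector of $G$ is that of $H$ on both copies. Straight and crossing edges receive the same multiplier. So SR on $G$ follows the lifted run up to time $\tau$, accepting every step.

*After the switch.* At time $\tau$ we have $\Lambda=O(\mu)$. This gives $\sum_i h_i=O(C_1/M)$, and hence $h_i=O(\theta c_i)$. Suppose each edge outside $\partial S$ retains a $1-\theta$ share of its weight at time $\tau$. By Lemma 4, $\mu$ then stays within a factor $1+O(\theta)$ of its value at time $\tau$.

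By the claim, each crossing edge has fraction $1+O(\theta)$ and multiplier $1/2+O(\theta)$. The next value of $\Lambda$, and hence of $\lambda^-$, is at most $0.6\,\lambda^-$. Thus $\lambda^-<\mu$ persists, all steps are accepted, and $\Lambda\to0$. Each edge outside $\partial S$ loses a total share $\sum_{j\ge0}O((0.6^j\theta)^4)<\theta$, which maintains the supposition. Hence SR returns $S$. □

## 5 Evaluation Under Perturbed Weights

We now prove Theorem 3. In each example we give nominal weights. The actual weights are arbitrary within a factor $P$ of them. Implied constants depend only on $P$, and $N$ denotes a large integer.

### 5.1 The Offset Rule

*Proof of Theorem 3(a).* Take a *rail* $v_0,\dots,v_{2N}$ with nominal weights 1. Join a hub $s$ to $v_{N+1},\dots,v_{2N}$ by *rungs* of nominal weight $\gamma=cN^{-2/5}$. Attach leaves $u$ to $v_0$ and $s'$ to $s$, with nominal weight $\Gamma N$. Here $\Gamma$ is large and $c$ is small, both in terms of $P$. The constants in the proof do not depend on $\Gamma$ or $c$.

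The graph is planar, with $n=2N+4$. Cutting $v_0v_1$ gives $nc(G)=O(1/(\Gamma N))$. The set $S=\{s,s'\}$ has $nc(S)=\Theta(\gamma/\Gamma)$. A test function that is linear along the first $N$ rail edges shows that the initial eigenvalue is $\lambda^0=O(1/(\Gamma N^2))$. For large $\Gamma$, Lemma 6 therefore applies at every step, and $\lambda\to0$.

We show by induction that rail and leaf edges keep at least half their initial weight. Assume this so far. Functions vanishing at $v_0$ and $s$ have Rayleigh quotient $\Omega(N^{-2})$. So $\lambda_3=\Omega(N^{-2})$ and $\lambda_2$ is simple.

Put $I=\lambda\,vol(V)=\Theta(\Gamma N\lambda)=O(1/N)$. By Lemma 1, rail and leaf edges have drop $O(I)$, so they lose a share $O(I^4)$ in this step. We must show that the sum of $I^4$ over the run is small.

Normalization gives $f(v_0),f(s)=O(1)$, and hence $f=O(1)$ everywhere. The rail and rungs hold an $O(1/\Gamma)$ share of the volume. So we may take $f(v_0)$ and $-f(s)$ to be positive and $\Theta(1)$.

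*The current concentrates on a few rungs.* Let $j_i$ be the signed current from $v_{i-1}$ to $v_i$, with $j_{2N+1}=0$. Let $\gamma_i\ge0$ be the weight of the rung at $v_i$, and put $y_i=f(v_i)-f(s)$. The eigenvector equations give

$$J:=j_1=\Theta(I),\qquad j_i-j_{i+1}=\gamma_iy_i-\lambda d_{v_i}f(v_i).$$

The last terms have total absolute value $O(I/\Gamma)\le J/4$. Let $k$ be the first index with $j_{k+1}<J/2$. Then $\sum_{i\le k}\gamma_iy_i\ge J/4$, and $y_i-y_{i+1}=\Omega(J)$ for $i<k$.

For any $y_*>0$, at most $O(1+y_*/J)$ indices $i\le k$ have $0<y_i\le y_*$. Their rungs carry current $O(\gamma y_*(1+y_*/J))$. Take $y_*$ to be a small constant multiple of $J/\sqrt\gamma$, so that this is at most $J/8$. Then rungs with drop above $y_*$ carry current at least $J/8$. Since $\xi_e=\Theta(\Delta_e^4)$, Lemma 6 gives

$$\lambda-\lambda'=\Omega\big(Jy_*^5/vol(V)\big)=\Omega\big(\lambda I^5\gamma^{-5/2}\big).\tag{5.1}$$

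*Summing the losses.* Choose a constant $c_1$ so small that $I<c_1/N$ forces $f\ge0$ on the whole rail.

In steps with $I\ge c_1/N$ we have $\lambda=\Omega(\lambda^0)$. By (5.1), $I^4=O(\gamma^{5/2}N(\lambda-\lambda')/\lambda^0)$. These steps contribute $O(\gamma^{5/2}N)=O(c^{5/2})$ to the sum.

In steps with $I<c_1/N$, every rung has drop $\Theta(1)$ and loses a constant share of its weight. The rungs carry current at least $J/4$, so $X=\Omega(\lambda)$ and $\lambda$ falls by a constant factor. These steps contribute $O(N^{-4})$.

For small $c$ and large $N$, this closes the induction. Since $\lambda\to0$, all but finitely many steps are of the second kind. The rungs therefore tend to zero, and SR returns $S$. □

### 5.2 The Fractional Average Rule

Under this rule a single step is enough to change the sparsest cut.

*Proof of Theorem 3(b).* Take a path $v_0,\dots,v_N$ with nominal weights 1. Add a vertex $s$ joined to $v_0$, to $v_N$ and to a leaf $s'$, each with nominal weight $\sigma\le1/N$. Let $S=\{s,s'\}$. The graph is planar, with $n=N+3$, $nc(G)=O(1/N)$ and $nc(S)=\Omega(1)$.

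*The first step.* As $\sigma\to0$, the matrix $D^{-1}L$ tends to a block triangular matrix. Its block for $S$ has eigenvalues $\Omega(1)$. Its block for the path has a simple second eigenvalue $\Theta(N^{-2})$, with a monotone eigenvector. The set of perturbations is compact. So we can fix $\sigma$ such that for all of them $\lambda_2=\Theta(N^{-2})$ is simple, $f$ changes sign on the path, and $|f(v_0)-f(v_N)|\ge1$.

By Lemma 1 the path drops are $O(1/N)$, so $f=O(1)$ on the path. The path edges have $\delta_e=O(\lambda)$ and multiplier $\Omega(1)$, as does $ss'$. The equations at $s$ and $s'$ place $f(s)$ within $O(\lambda)$ of an average of $f(v_0)$ and $f(v_N)$ with comparable weights. Both cut edges thus have $\delta_e=\Theta(1)$ and multiplier $O(\lambda^2)$. Afterwards $\Lambda=O(N^{-4})$, so the step is accepted.

*Later steps.* Suppose the edges outside $\partial S$ retain half the weight they had after the first step. Holding $v_0$ and $s$ at zero shows that $\lambda_3=\Omega(N^{-2})$. So $\lambda=\lambda_2=O(N^{-4})$ is simple.

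Normalization gives $|f(s)|,|f(s')|=O(\sqrt{N/\sigma})$. The mean of $f$ over the path is therefore $O(\sqrt{\sigma/N})$. Let $F$ be the maximum of $|f|$ on the path. By Lemma 1, each path drop is $O(\lambda(NF+\sqrt{\sigma N}))$. Hence

$$F\le O(\sqrt{\sigma/N})+O\big(\lambda N(NF+\sqrt{\sigma N})\big),$$

which gives $F=O(\sqrt{\sigma/N})$.

The path drops are then $O(\lambda)$. Every edge outside $\partial S$ has $\delta_e=O(\lambda^2)$ and loses a share $O(\lambda^2)$. Normalization also forces $f(s)^2=\Theta(N/\sigma)$, so the cut edges have $\delta_e=\Theta(1)$ and multiplier $O(\lambda^2)$. The new value of $\Lambda$ is $O(\lambda^2)\le\lambda/2$, and the step is accepted.

The total share lost by any edge outside $\partial S$ is $O(N^{-8})$, which maintains the supposition. Hence SR returns $S$. □

## References

[1] E. Andreotti, D. Edelmann, N. Guglielmi, and C. Lubich. Graph partitioning using matrix differential equations. arXiv:1712.05993, 2017.

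[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

[3] F. R. K. Chung. *Spectral Graph Theory*. Amer. Math. Soc., 1997.

[4] L. de Arcangelis, S. Redner, and H. J. Herrmann. A random fuse model for breaking processes. *Journal de Physique Lettres*, 46, 1985.

[5] M. Fiedler. A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Mathematical Journal*, 25, 1975.

[6] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

[7] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[8] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 19(3), 1998.

[9] K. Gunluk and T. Oliveira. Polynomial lower bounds on eigenvector sweeps for sparsest cut. arXiv:2612.36995, 2026.

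[10] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[11] G. L. Miller and D. Tolliver. Graph partitioning by spectral rounding: applications in image segmentation and clustering. Manuscript, December 2007. Conference version in *CVPR*, 2006. Equation numbers refer to the 2007 version.

[12] J. C. Urschel and L. T. Zikatanov. On the maximal error of spectral approximation of graph bisection. arXiv:1512.06325, 2015.

[13] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.*, 20, 1947.
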